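# Arbitrary dynamics of a split projection algorithm in non-monotone linear Nash–Cournot markets

Claude

*Autonomous unpublished manuscript*

**Abstract** Yen, Muu and Huyen applied a projection algorithm to a Nash–Cournot electricity model with linear prices, quadratic costs and a convex environmental fee. We study how badly the algorithm can behave on this model when the unique equilibrium is interior and minimizes the fee. Let κ be the largest integer such that the κ smallest eigenvalues of the symmetrized market matrix have a nonpositive sum. Convergence is guaranteed for every such fee exactly when κ = 0. Our main result is that, with the market fixed, the choice of a nondecreasing convex fee can produce any smooth flow on a closed m-manifold, multiplied by a circle rotation, provided that κ ≥ C₀(m+1) for an absolute constant C₀. For nearby starting points and small steps, the iterates follow an Euler scheme for this flow with summable errors. No flow of dimension greater than κ can be produced, so the dimension bound has the right order for every market.

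## 1 Introduction and the Problem Statement

Consider n ≥ 2 firms, each with one generating unit. Firm i produces $x_i$ at cost $\frac12c_ix_i^2+q_ix_i$ and sells at the price $\alpha-b_i\sum_jx_j$. The strategy set K is a product of closed intervals. Put

$$d_i=b_i+c_i,\qquad D=\operatorname{diag}(d_i),\qquad M=D+b\mathbf 1^T,\qquad F(x)=Mx+q-\alpha\mathbf 1 .$$

Given a matrix A and a proper lower semicontinuous convex function g, the problem is

$$\text{Find }x^*\in K:\quad \langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in K,\qquad Ax^*\in\operatorname{argmin}g.\tag{SEO}$$

Here $g(Ax)$ is the environmental fee.

Yen, Muu and Huyen [10] proposed an algorithm for such problems, combining the subgradient step of [7] with the proximal step of [5]. Their convergence theorem assumes paramonotonicity, and in Section 3.2 they assert that the above F has this property. That is not always so. For $b=(25,1)$ and $c=(1,1)$, the matrix $S=(M+M^T)/2$ has determinant −16.

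One might still hope that the assumption is unnecessary here. Dividing the ith row of M by $b_i$ gives a symmetric positive definite matrix, so the equilibrium is the unique minimizer of a strongly convex quadratic over K. We show that the hope fails, and we measure the failure by

$$\kappa=\max\{j\in\{0,\dots,n\}:\ \sigma_1+\dots+\sigma_j\le0\},$$

where $\sigma_1\le\dots\le\sigma_n$ are the eigenvalues of S. Although S has at most one negative eigenvalue, a market with an interior equilibrium supports arbitrary dynamics in a number of dimensions proportional to κ (Theorem 1). For slopes and curvatures drawn uniformly from the ranges tested in [10], κ grows linearly with n.

Results of this kind go back to Smale [8] for competing species. Fiedler and Poláčik [3] obtained complicated dynamics by adding a rank-one nonlocal term to a scalar parabolic equation. Andrade, Frongillo and Piliouras [1] approximated arbitrary flows on finite time intervals by replicator dynamics, in a game that depends on the flow. Tao [9] used the Nash embedding theorem to embed the product of any compact flow with a circle rotation in a potential well, and we use the same product. In our setting the game is prescribed and its operator is affine, so only a convex fee can be chosen. The realization is exact, and the attainable dimension is determined up to an absolute factor.

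Section 2 contains preliminary lemmas. In Section 3 we recall the algorithm, prove the theorems and apply them to two families of markets.

## 2 Preliminaries

Throughout, $b_i,c_i>0$ and $d_1\le\dots\le d_n$. We write $\nu=-\sigma_1$, and e is a unit vector with $Se=-\nu e$. Vector inequalities are coordinatewise, and $\mathbb T=\mathbb R/\mathbb Z$. A closed manifold is smooth, compact and without boundary. Note that $\det M=(1+\sum b_i/d_i)\det D>0$.

**Lemma 1**

(i) *For $i<n$ we have $d_i\le\sigma_{i+1}$ and $\sigma_i\le d_{i+1}$.*

(ii) *F is paramonotone if and only if κ = 0, and this holds if and only if*

$$\tau:=\frac12\Big[\Big(\sum\frac{b_i^2}{d_i}\sum\frac1{d_i}\Big)^{1/2}-\sum\frac{b_i}{d_i}\Big]<1 .$$

(iii) *If κ ≥ 2 and $d_*:=d_{\lceil\kappa/2\rceil}$, then $\nu\ge\kappa d_*/3$.*

*Proof* The quadratic forms of S and D agree on $\mathbf 1^\perp$, so (i) follows from Cauchy interlacing.

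The least eigenvalue of the symmetric part of $uv^T$ is $(\langle u,v\rangle-\|u\|\|v\|)/2$. Hence

$$\tau=\max_{y\ne0}\frac{-\langle b,y\rangle\langle\mathbf 1,y\rangle}{\langle Dy,y\rangle},\tag{1}$$

and τ < 1 means that S is positive definite. Paramonotonicity means that S is positive semidefinite and $\ker S\subseteq\ker M=\{0\}$. This proves (ii).

Finally, (i) gives $\nu\ge d_1+\dots+d_{\kappa-1}\ge\lfloor\kappa/2\rfloor d_*$. ∎

**Lemma 2** *Let κ ≥ 6. There is $w>0$ with $\langle M^{-1}w,w\rangle<0$ such that $w^\perp$ contains $f_1=e/\sqrt\nu$ and a vector $f_2$ satisfying*

$$\langle Mf_1,f_1\rangle=-1,\qquad\langle Mf_2,f_1\rangle=1,\qquad\langle Mf_1,f_2\rangle=0,$$

$$\|f_2\|^2\le\frac{C}{d_*},\qquad|\langle Mf_2,f_2\rangle|\le\frac{C\nu}{\kappa d_*},$$

*where C is an absolute constant.*

*Proof* Let $E=\langle De,e\rangle$. Since $\langle b,e\rangle\langle\mathbf 1,e\rangle=-E-\nu$, the number $r=-\langle b,e\rangle/\langle\mathbf 1,e\rangle$ is positive. Put

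$$P=\frac{b+r\mathbf 1}{2\sqrt r},\qquad Q=\frac{b-r\mathbf 1}{2\sqrt r}.$$

Then $|Q_i|<P_i$, $P\perp e$, $M=D+(P+Q)(P-Q)^T$ and $S=D+PP^T-QQ^T$. Choose the sign of e so that $s:=\langle Q,e\rangle=\sqrt{E+\nu}$, and set $\omega=\nu/s^2\in(0,1)$.

With $D_\nu=D+\nu I$, the eigenvalue equation reads $D_\nu e=sQ$. Thus $\langle D_\nu^{-1}Q,Q\rangle=1$ and $\langle D_\nu^{-1}Q,P\rangle=0$, while $|Q_i|<P_i$ gives $\langle D_\nu^{-1}P,P\rangle>1$. The vector $y^0=D_\nu^{-1}P/\langle D_\nu^{-1}P,P\rangle$ therefore satisfies

$$\langle P,y^0\rangle=1,\qquad\langle Q,y^0\rangle=0,\qquad\langle D_\nu y^0,y^0\rangle<1.\tag{2}$$

Among the indices $i\ge\lceil\kappa/2\rceil$, take the three with the smallest $e_i^2$. These three squares sum to at most $6/\kappa$. Take $z\ne0$ supported on these indices and orthogonal to P and Q, and let j maximize $d_jz_j^2$. Writing $\mathbf 1_j$ for the jth coordinate vector, define

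$$t=\tfrac13\sqrt{\nu d_j/E},\qquad\gamma=te_j/s,\qquad w=P-\gamma Q+t\mathbf 1_j .$$

Then $\gamma^2\le\omega/9$, so $w>0$. Also $w\perp e$.

Let $H=w^\perp$ and $|x|_H=\sup\{\langle x,y\rangle:y\in H,\ \langle Dy,y\rangle\le1\}$. Testing with e gives $|Q|_H^2\ge s^2/E=1/(1-\omega)$. Consequently

$$|P|_H\le|\gamma|\,|Q|_H+t/\sqrt{d_j}\le\tfrac23\sqrt\omega\,|Q|_H ,$$

and $|Q|_H^2-|P|_H^2>1$. For the compressions $M_H,D_H$ to H, Cramer's rule and the rank-one determinant formula give

$$\det M\,\frac{\langle M^{-1}w,w\rangle}{\|w\|^2}=\det M_H=\big(1+|P|_H^2-|Q|_H^2\big)\det D_H<0 .$$

Now scale z so that $z_j=-y^0_j-1/t$. Then $y=y^0+z$ lies in H, and

$$\langle Dz,z\rangle\le3d_jz_j^2\le6+\frac{54E}\nu\le\frac{54}\omega,\qquad\|z\|^2\le\frac{54}{\omega d_*},\qquad\langle e,z\rangle^2\le\frac6\kappa\|z\|^2.\tag{3}$$

For $y'=y-\langle e,y\rangle e$ we have

$$\langle My',e\rangle=s,\qquad\langle Me,y'\rangle=-s,\qquad\langle My',y'\rangle=\langle Dy,y\rangle+1+\nu\langle e,y\rangle^2 .$$

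So $f_2=(\sqrt\omega\,y'-f_1)/2$ satisfies the required identities. Moreover $4\|f_2\|^2=\omega\|y'\|^2+1/\nu$ and $4\langle Mf_2,f_2\rangle=\omega\langle My',y'\rangle-1$. The bounds follow from (2), (3) and Lemma 1(iii). ∎

For functions of t we write $\Delta u=u(t')-u(t)$. A function without an argument is evaluated at t.

**Lemma 3** *There are smooth 1-periodic functions φ, u, v and numbers $\gamma_0>0$, $\ell\in(0,1/6)$ with the following properties. We have $u=v=0$ on $[\frac12-\ell,\frac12+\ell]$ and $\int_0^1v\dot u<0$. For every R ≥ 1 there is a smooth 1-periodic Φ such that*

$$G(t,t'):=\dot\varphi\,\Delta\varphi+(v-R^2u)\Delta u+\Delta\Phi\ge3\gamma_0|\Delta t|^2\qquad(|\Delta t|\le\tfrac12).$$

*Proof* Choose φ with exactly two critical points on $\mathbb T$, both nondegenerate, and with $\varphi(t)=\exp(-t)$ near 1/2. Then $(\varphi,\dot\varphi)$ embeds $\mathbb T$ in the plane. So does $(\dot\varphi,u)$, where $u=\varphi+\dot\varphi$ vanishes near 1/2. Put

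$$v_0=\dot\varphi(\tfrac12)-\dot\varphi,\qquad\Phi=\tfrac12\dot\varphi^2+\tfrac12R^2u^2-\dot\varphi(\tfrac12)u .$$

With $v_0$ in place of v, the function G equals $\frac12(\Delta\dot\varphi)^2+\frac12R^2(\Delta u)^2$. This is at least $4\gamma_0|\Delta t|^2$ for some $\gamma_0>0$ independent of R.

Obtain v by cutting $v_0$ off in a very short interval around 1/2. The change is uniformly small because $v_0(1/2)=0$. For t in that interval, $\Delta u=0$ unless $|\Delta t|$ exceeds a fixed positive number. Hence G changes by at most $\gamma_0|\Delta t|^2$. Finally, $\int v\dot u=\int v_0\dot u=-\int\dot\varphi^2$. ∎

## 3 The Algorithm and its Dynamics

**Assumptions**

(A1) $b_i,c_i>0$ for all i.

(A2) The Nash equilibrium $x^*$ lies in the interior of K, so that $F(x)=M(x-x^*)$.

By a *fee* we mean a pair (A, g) with $Ax^*\in\operatorname{argmin}g$. For every fee, $x^*$ is the unique solution of (SEO). Fix λ > 0 and put

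$$T(u)=u-\operatorname{argmin}_v\{g(v)+\tfrac1\lambda\|v-u\|^2\}.$$

### 3.1 Algorithm

The following is Algorithm 3.1 of [10], with the exact diagonal gradient $F(x_k)$. Take parameters with

$$0<a\le a_k\le a'<1,\quad0<\xi\le\rho_k\le4-\xi,\quad\inf\delta_k>0,\quad\beta_k>0,\quad\sum\frac{\beta_k}{\delta_k}=\infty,\quad\sum\beta_k^2<\infty .$$

The further condition $a_k\to1/2$ of [10] may be imposed without changing any result. Starting from $x_1\in K$, compute

$$\begin{aligned}
y_k&=P_K(x_k-\alpha_kF(x_k)),&\alpha_k&=\beta_k/\max\{\delta_k,\|F(x_k)\|\},\\
z_k&=P_K(y_k-\mu_kA^TT(Ay_k)),&\mu_k&=\rho_k\|T(Ay_k)\|^2/(2\|A^TT(Ay_k)\|^2),\\
x_{k+1}&=a_kx_k+(1-a_k)z_k,
\end{aligned}$$

with $\mu_k=0$ if its denominator vanishes. Put $h_k=(1-a_k)\alpha_k$. Along every bounded run, $\sum h_k=\infty$.

**Definition** Let W be a smooth vector field on a closed manifold N. The market *carries* (N, W) if there are a fee and an embedding $N\subset\operatorname{int}K$, with $A(N)\subseteq\operatorname{argmin}g$, for which the following holds. Given $a,a',\xi,\lambda$, there are $L,\Theta_0>0$ such that every run with

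$$\Theta:=\operatorname{dist}(x_1,N)^2+\sum\beta_k^2\le\Theta_0$$

satisfies

$$\|x_k-p_k\|\to0,\qquad\sup_k\|x_k-p_k\|^2\le L\Theta,\qquad\sum_k\|p_{k+1}-p_k-h_kW(p_k)\|\le L\Theta,\tag{4}$$

where $p_k$ is the point of N nearest to $x_k$.

**Theorem 1** *There is an absolute constant $C_0$ such that the following holds for every market satisfying (A1) and (A2).*

(i) *Let V be any smooth vector field on a closed manifold Σ of dimension m ≥ 1, and suppose that $\kappa\ge C_0(m+1)$. Then the market carries $(\Sigma\times\mathbb T,\ \varepsilon V+\varepsilon'\partial_t)$ for some $\varepsilon,\varepsilon'>0$. One can take A = I and g continuously differentiable, convex and nondecreasing in each variable. The embedded manifold does not contain $x^*$.*

(ii) *If the market carries (N, W), with any fee, then $\dim N\le\kappa$.*

The next statement describes where the failure begins.

**Theorem 2** *Assume (A1) and (A2). If κ = 0, every run converges to $x^*$, for every fee. If κ ≥ 1, there are a fee of the kind in Theorem 1(i) and an open set of starting points from which all runs with sufficiently small $\sum\beta_k^2$ stay away from $x^*$.*

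We need three lemmas. In the first two, c and L denote positive constants that may depend on the instance and on $a,a',\xi,\lambda$, but not on the run.

**Lemma 4** (cf. [10, Lemma 7]) *If $z\in K$ and $Az\in\operatorname{argmin}g$, then*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2h_k\langle F(x_k),x_k-z\rangle+2\beta_k^2.\tag{5}$$

*If A = I and $g=\operatorname{dist}(\cdot,\mathcal C)^2$ for a closed convex set $\mathcal C$, one may subtract $c\operatorname{dist}(x_k,\mathcal C)^2$ on the right.*

*Proof* Nonexpansiveness of $P_K$ gives

$$\|y_k-z\|^2\le\|x_k-z\|^2-2\alpha_k\langle F(x_k),x_k-z\rangle+\beta_k^2 .$$

The map T is firmly nonexpansive and $T(Az)=0$, so

$$\|z_k-z\|^2\le\|y_k-z\|^2-\mu_k(2-\rho_k/2)\|T(Ay_k)\|^2 .$$

Convexity of the squared norm yields (5), even with $\beta_k^2$ in place of $2\beta_k^2$. In the special case $T=\frac\lambda{1+\lambda}(I-P_{\mathcal C})$, and $\mu_k=\rho_k/2$ whenever $y_k\notin\mathcal C$. It remains to use $\operatorname{dist}(y_k,\mathcal C)^2\ge\frac12\operatorname{dist}(x_k,\mathcal C)^2-\beta_k^2$. ∎

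The next lemma makes N a sharp edge of the set where the fee vanishes, in the spirit of the active manifolds of [4].

**Lemma 5** *Let $N\subset\operatorname{int}K$ be a closed submanifold with a smooth tangent field W, and put $\mathbf n=-W-F$. Suppose that for all $p,p'\in N$,*

$$\mathbf n(p)>0,\qquad\langle\mathbf n(p),x^*-p\rangle<0,\qquad\langle\mathbf n(p),p'-p\rangle\le-c\|p'-p\|^2.\tag{6}$$

*Then the market carries (N, W) with A = I and $g=\operatorname{dist}(\cdot,\mathcal C)^2$, where*

$$\mathcal C=\operatorname{conv}(N\cup\{x^*\})-\mathbb R^n_+ .$$

*Proof* The set $\mathcal C$ is closed, convex and stable under decreasing coordinates. So g is $C^1$, convex and nondecreasing. Put $r_k=\operatorname{dist}(x_k,N)$ and $e_k=\operatorname{dist}(x_k,\mathcal C)$.

*Claim 1: For small Θ we have $r_k\to0$ and $\sup r_k^2+\sum(h_kr_k+e_k^2+h_k^2)\le L\Theta$.*

By (6), $\mathbf n(p)\perp T_pN$, and hence $\|F(p)\|\ge\|\mathbf n(p)\|\ge c$. Thus $h_k\le L\beta_k$ while $x_k$ is near N.

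Every unit vector $\omega\perp T_pN$ satisfies $\langle\omega,p'-p\rangle\le L\|p'-p\|^2$ on N. By (6) and compactness, there is $s>0$ such that $\mathbf n(p)+s\omega$ is normal to $\mathcal C$ at p for all such p and ω. Take ω in the direction of $x_k-p_k$. For small $r_k$ we obtain

$$\langle F(x_k),x_k-p_k\rangle\ge-\langle\mathbf n(p_k),x_k-p_k\rangle-\|M\|r_k^2\ge\tfrac s2r_k-Le_k .$$

Lemma 4 with $z=p_k$ and Young's inequality give

$$r_{k+1}^2\le r_k^2-sh_kr_k-ce_k^2+L\beta_k^2 .$$

By induction the run stays near N, and summation gives the bound. The same inequality shows that $r_k^2$ converges. Its limit is zero because $\sum h_k=\infty$.

For small Θ both projections onto K are therefore inactive. With $\psi_k=y_k-P_{\mathcal C}y_k$,

$$x_{k+1}-x_k=-h_kF(x_k)-(1-a_k)\omega_k\psi_k,\qquad\omega_k=\frac{\lambda\rho_k}{2(1+\lambda)},\qquad\|\psi_k\|\le e_k+Lh_k.\tag{7}$$

*Claim 2: $\sum e_kr_k\le L\Theta$.*

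The numbers $\omega_k$ lie in a compact subset of (0, 2), and $\operatorname{dist}(z_k,\mathcal C)\le|1-\omega_k|\|\psi_k\|$. Hence $e_{k+1}\le(1-c)e_k+Lh_k$. Also $r_{k+1}\le r_k+L(h_k+e_k)$ by (7). Multiply these inequalities, sum over k and use Claim 1.

*Claim 3: Let Π(p) be the orthogonal projection onto $T_pN$. If ψ is normal to $\mathcal C$ at y, then $\|\Pi(p)\psi\|\le L\|y-p\|\|\psi\|$ for all $p\in N$.*

Write $y=\sum t_ip^i+t_*x^*-u$, with $p^i\in N$, $t_i>0$, $t_*\ge0$, $\sum t_i+t_*=1$ and $u\ge0$. Pairing $y-p$ with $\mathbf n(p)$ and using (6) gives

$$\sum t_i\|p^i-p\|^2+t_*+\|u\|\le L\|y-p\| .$$

It follows that also $\|\sum t_i(p^i-p)\|\le L\|y-p\|$. Since $\psi\ge0$ and y maximizes $\langle\psi,\cdot\rangle$ on $\mathcal C$, every $p^i$ is a maximizer too. Thus $\Pi(p^i)\psi=0$. Extend Π smoothly to $\mathbb R^n$ and expand it at p to first order. This gives

$$0=\sum t_i\Pi(p^i)\psi=\Pi(p)\psi+O(\|y-p\|\|\psi\|),$$

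which proves the claim.

Near N the nearest-point map is smooth, and its derivative at $x_k$ is $\Pi(p_k)+O(r_k)$. Moreover $\Pi F=-W$ on N, and $\|P_{\mathcal C}y_k-p_k\|\le r_k+Lh_k$. So (7) and Claim 3 give

$$\|p_{k+1}-p_k-h_kW(p_k)\|\le L(h_k+e_k)(r_k+h_k+e_k).$$

Claims 1 and 2 now yield (4). ∎

**Lemma 6** *Under the hypotheses of Theorem 1(i), there are $w>0$ with $\langle M^{-1}w,w\rangle<0$, a field $W=\varepsilon V+\varepsilon'\partial_t$ and an embedding $X:\Sigma\times\mathbb T\to w^\perp$ such that, for some c > 0 and all p, p′,*

$$\langle dX(W)(p)+MX(p),\,X(p')-X(p)\rangle\ge c\|X(p')-X(p)\|^2.\tag{8}$$

The map X has two parts. One stores a point of Σ in many coordinates. These coordinates decay under M, and we restore them one at a time by turning each toward the negative direction e. The other part is a closed curve that keeps time.

*Proof* Let $\eta\in(0,1/4)$ be a small absolute constant, fixed in Claim 2. The constant $C_0$ is chosen after η. Multiplying M and W by the same positive number preserves κ and (8), so we may assume that $d_*=\eta^2$. Then $\nu\ge\kappa\eta^2/3$.

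Take $w,f_1,f_2$ from Lemma 2 and put $R=\eta\sqrt\nu$. For large $C_0$,

$$R\ge1,\qquad\|Rf_1\|=\eta,\qquad\|f_2/R\|\le\eta,\qquad|\langle Mf_2,f_2\rangle|/R^2\le\eta^2.\tag{9}$$

Let $J=2m+2$. By Whitney's theorem there is an embedding ζ of Σ in the unit sphere of $\mathbb R^J$.

Consider the vectors supported on the first $\lceil\kappa/2\rceil$ coordinates and orthogonal to $\mathbf 1$, w, $f_i$, $Mf_i$ and $M^Tf_i$ for $i=1,2$. They form a space of dimension at least $\kappa/2-8\ge2(3J+4)$. The compression of M to this space is symmetric, with eigenvalues in $(0,\eta^2]$.

Let θ be a median eigenvalue. Pair eigenvectors from the lower and upper halves of the spectrum, and choose in the plane of each pair a unit vector with Rayleigh quotient θ. This gives orthonormal vectors

$$O_1,\dots,O_4,\qquad E_i,E_i',E_i''\quad(1\le i\le J),$$

on whose span M compresses to $\theta I$, with $0<\theta\le\eta^2$. Neither the inner product nor the form $\langle M\cdot,\cdot\rangle$ has cross terms between this span and $f_1,f_2$.

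For a map Y on $\Sigma\times\mathbb R$, write $\dot Y=\partial_tY$ and

$$B_Y(p,p')=\langle\dot Y(p)+MY(p),\,Y(p')-Y(p)\rangle .$$

Below, $p=(z,t)$ and $p'=(z',t')$ with $t\in[0,1]$ and $|\Delta t|\le1/2$. We put $\Delta\zeta=\zeta(z')-\zeta(z)$.

*Claim 1: For small ε > 0 and $H=\exp(\varepsilon V)$, there is a smooth Y with $Y(z,t+1)=Y(Hz,t)$ such that*

$$B_Y\ge\Gamma(t)\Delta t+\tfrac{\gamma_1}8\|\Delta\zeta\|^2-L|\Delta t|^2,\tag{10}$$

*where $\gamma_1>0$ and Γ is smooth, 1-periodic and independent of z.*

Let $I_0=[\frac12-\frac\ell2,\frac12+\frac\ell2]$. For large $C_0$ we have $2\nu\ell>J$. So there are smooth $\omega_1,\dots,\omega_J$ with values in [0, 1] and disjoint supports in $I_0$ such that $2(\nu+\theta)\int\omega_i^2=1$. Define $\gamma_1>0$ by

$$2\gamma_1\int_0^1\exp(2\theta s)\,ds=4-3\exp(2\theta)\in(0,1).$$

On [0, 1], define $r_i>0$ and $\pi_i$ by

$$\exp(2\theta t)\,r_i^2=3+2(\nu+\theta)\int_0^t\omega_i^2-2\gamma_1\int_0^t\exp(2\theta s)\,ds,\qquad\pi_i=\exp(-\theta t)\,\omega_i .$$

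Then $r_i^2>\pi_i^2$, $r_i(0)=r_i(1)$, and

$$r_i\dot r_i+\theta r_i^2=(\nu+\theta)\pi_i^2-\gamma_1.\tag{11}$$

Outside $I_0$ all the $r_i$ equal one function r. By (11), its periodic extension is smooth at the integers. Set

$$U_i=\sqrt{r_i^2-\pi_i^2}\,(\cos\vartheta_i\,E_i+\sin\vartheta_i\,E_i')+\pi_ie .$$

Whatever the angles $\vartheta_i(t)$ are, (11) gives $\langle\dot U_i+MU_i,U_i\rangle=-\gamma_1$. The quantity $\langle\dot U_i+MU_i,\dot U_i\rangle$ is $(r_i^2-\pi_i^2)\dot\vartheta_i^2$ plus a function that does not involve $\vartheta_i$. Choose $\dot\vartheta_i>0$ so that this quantity equals one large constant for all i and t. Outside $I_0$ the functions $\dot\vartheta_i$ then coincide.

Take a smooth χ that equals π/2 near 0 and 1 and vanishes on [1/3, 2/3]. For $t\in[0,1]$ define

$$Y(z,t)=\sum_i\zeta_i(z)\cos\chi\;U_i+\sum_i\zeta_i(\tilde z)\,r\sin\chi\;E_i'',$$

where $\tilde z=H^{-1}z$ for $t<1/2$ and $\tilde z=z$ otherwise. The second sum is zero on [1/3, 2/3]. The rule $Y(z,t+1)=Y(Hz,t)$ extends Y smoothly to all t.

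Consider the 2J curves $\cos\chi\,U_i$ and $r\sin\chi\,E_i''$. At equal times there are no cross terms between them or their derivatives, because the $\pi_i$ have disjoint supports. Within each of the two families, $\langle\dot U+MU,U\rangle$ and $\langle\dot U+MU,\dot U\rangle$ do not depend on i. On $I_0$ this holds by construction. Elsewhere the curves of a family have the same radius and angular speed.

Since $\|\zeta\|=1$, it follows that $\langle\dot Y+MY,\dot Y\rangle$ is a function Γ(t) of t alone, and that

$$B_Y((z,t),(z',t))=-\tfrac12k_1(t)\|\Delta\zeta\|^2-\tfrac12k_2(t)\|\zeta(\tilde z')-\zeta(\tilde z)\|^2 .$$

Here $k_1,k_2$ are bounded and independent of ε, and $k_1+k_2=-\gamma_1$ by (11). By Gronwall's inequality, the ratio of the two squared norms is $1+O(\varepsilon)$, uniformly in $z\ne z'$. For small ε the expression is therefore at least $\frac{\gamma_1}4\|\Delta\zeta\|^2$. Finally,

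$$Y(z',t')-Y(z',t)=\dot Y(z,t)\Delta t+O(\|\Delta\zeta\||\Delta t|+|\Delta t|^2),$$

and Young's inequality gives (10).

*Claim 2: For every small δ > 0 there is a smooth 1-periodic curve Z in the span of $O_1,\dots,O_4,f_1,f_2$ such that*

$$B_Z\ge2\gamma_0|\Delta t|^2-\delta^2\Gamma(t)\Delta t.\tag{12}$$

*Its component in the span of $f_1,f_2$ is independent of δ and vanishes on $[\frac12-\ell,\frac12+\ell]$.*

With the functions of Lemma 3, put

$$Z_0=\varphi\,O_1+Ru\,f_1+(1+\eta)R^{-1}v\,f_2 .$$

By Lemma 2 and (9),

$$B_{Z_0}=G-\Delta\Phi+G_1,\qquad G_1=\eta\,v\,\Delta u+O(\eta^2).$$

The error is measured in $C^3(\mathbb T^2)$, and its constant is absolute.

Let $j(t)=\partial_{t'}G_1(t,t)+\delta^2\Gamma(t)$, with δ so small that $\delta^2\|\Gamma\|_{C^2}\le\eta^2$. The mean of j is $\eta\int v\dot u+O(\eta^2)$. For small η it equals $-s^2$, where $0<s^2=O(\eta)$. Let Ψ be the periodic function with $\dot\Psi=-j-s^2$ and $\Psi(0)=0$. For a large constant Λ put

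$$y=\sqrt{2(\Lambda+\Phi+\Psi)/\theta}.$$

Every derivative of y of positive order tends uniformly to zero as Λ → ∞, and

$$B_{yO_2}=\Delta\Phi+\Delta\Psi+\dot y\,\Delta y-\tfrac\theta2(\Delta y)^2 .$$

We absorb the remaining first-order term by a small circular motion, a device borrowed from Nash [6]. Let $Z_1$ go once per period around a circle centred at 0 in the plane of $O_3,O_4$, with speed $\sqrt{s^2-\dot y^2}$. The radius is the integral of this speed divided by 2π. For large Λ we have $B_{Z_1}=O(s^2)$ in $C^2$, and $\partial_{t'}B_{Z_1}(t,t)=s^2-\dot y^2$.

Set $Z=Z_0+yO_2+Z_1$. For large Λ we obtain $B_Z=G+G_2$, where

$$\|G_2\|_{C^2}=O(\eta),\qquad G_2(t,t)=0,\qquad\partial_{t'}G_2(t,t)=-\delta^2\Gamma(t).$$

The implied constant is again absolute. Taylor's formula and Lemma 3 give (12) once η is a sufficiently small absolute constant.

*Claim 3: For small δ, the map $X=Z+\delta Y$ has the required properties.*

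The cross terms between Z and Y in $B_X$ involve only their components in the span of $f_1,f_2$. Modulo 1, that component of Y is supported in $I_0$, while that of Z vanishes within distance ℓ/2 of $I_0$. So the cross terms vanish for $|\Delta t|<\ell/2$. They are therefore bounded by $L\delta|\Delta t|^2$, with L independent of δ. For small δ, (10) and (12) give

$$B_X\ge\gamma_0|\Delta t|^2+\tfrac{\gamma_1}8\delta^2\|\Delta\zeta\|^2 .$$

The map $(z,t)\mapsto(\exp(\varepsilon tV)z,\ t\bmod1)$ identifies the quotient by $(z,t+1)\sim(Hz,t)$ with $\Sigma\times\mathbb T$. It sends $\partial_t$ to $\varepsilon V+\partial_t$. Thus X descends to $\Sigma\times\mathbb T$ and satisfies $B_X(p,p')\ge c\operatorname{dist}(p,p')^2$ for a fixed Riemannian distance.

On the other hand, $B_X(p,p')+B_X(p',p)\le L\operatorname{dist}(p,p')\|X(p')-X(p)\|$. So X is bi-Lipschitz, hence an embedding, and (8) follows. ∎

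*Proof of Theorem 1* (i) Take w, W and X from Lemma 6. Embed $\Sigma\times\mathbb T$ by

$$p\mapsto x^*-s_0M^{-1}w+s_1X(p),$$

where first $s_0>0$ and then $s_1>0$ are chosen small. The image N lies in the interior of K, and on it

$$\mathbf n=s_0w-s_1(dX(W)+MX).$$

As $s_1\to0$, we have $\mathbf n\to s_0w>0$ and $\langle\mathbf n(p),x^*-p\rangle\to s_0^2\langle w,M^{-1}w\rangle<0$, uniformly on N. In particular $x^*\notin N$. The last condition in (6) follows from (8), because X takes values in $w^\perp$. Lemma 5 completes the proof.

(ii) Fix $p,z\in N$, and let p(t) be the trajectory of W starting at p. Run the algorithm from $x_1=p$ with $a_k=1/2$ and with $\delta_k=\delta$, a constant larger than $\|F\|$ near N. Take $\beta_k=s$ for $k\le1/s$ and $\beta_k=s/k$ afterwards.

Then $\Theta=O(s)$, and $h_k=s/(2\delta)$ for $k\le1/s$. By (4) and the discrete Gronwall inequality, these iterates converge uniformly to the trajectory on $[0,1/(2\delta)]$ as $s\to0$. Summing (5) and passing to the limit gives

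$$\|p(t)-z\|^2\le\|p-z\|^2-2\int_0^t\langle F(p(t')),p(t')-z\rangle\,dt' .$$

Differentiation at $t=0$ yields $\langle W(p)+F(p),p-z\rangle\le0$. Exchange p and z and add the two inequalities:

$$\langle W(p)-W(z),p-z\rangle\le-\langle S(p-z),p-z\rangle .$$

Letting $z\to p$ shows that $\langle\nabla_yW,y\rangle\le-\langle Sy,y\rangle$ for all $y\in T_pN$. By Ky Fan's minimum principle for sums of eigenvalues,

$$\operatorname{div}_NW\le-(\sigma_1+\dots+\sigma_{\dim N}).$$

The divergence has integral zero over N, so $\dim N\le\kappa$. ∎

*Proof of Theorem 2* If κ = 0, then (5) gives

$$\|x_{k+1}-x^*\|^2\le(1-2\sigma_1h_k)\|x_k-x^*\|^2+2\beta_k^2 .$$

Hence $\|x_k-x^*\|$ converges and $\sum h_k\|x_k-x^*\|^2<\infty$. The limit must be zero.

Now let κ ≥ 1, so that ν ≥ 0. Choose the sign of e so that $\langle\mathbf 1,e\rangle>0>\langle b,e\rangle$. The eigenvalue equation gives

$$(Me)_i=(1-t_i)\,b_i\langle\mathbf 1,e\rangle-t_i\langle b,e\rangle>0,\qquad t_i=\frac{d_i}{2(d_i+\nu)} .$$

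Take $\bar x=x^*-se\in\operatorname{int}K$ with $s>0$. Let A = I and $g=\operatorname{dist}(\cdot,\mathcal C)^2$, where $\mathcal C=[\bar x,x^*]-\mathbb R^n_+$. For $x=\bar x+te-u$ with $0\le t\le s$ and $u\ge0$,

$$\langle F(x),x-\bar x\rangle=(s-t)(t\nu+\langle Me,u\rangle)-\langle Mu,x-\bar x\rangle .$$

Since e has a negative coordinate, $t\le L\|x-\bar x\|$. So the expression is nonnegative for $x\in\mathcal C$ near $\bar x$. By Lipschitz continuity it is at least $-L\operatorname{dist}(x,\mathcal C)$ for all x near $\bar x$.

Since $F(\bar x)\ne0$, we also have $h_k\le L\beta_k$ there. Lemma 4 and Young's inequality give $\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2+L\beta_k^2$. If $\|x_1-\bar x\|^2+\sum\beta_k^2$ is small, the run stays in a small ball around $\bar x$. ∎

**Remark 1** The smallness of the steps is a matter of scale. Multiply K, α, q and $\mathcal C$ by a number R. The new run is R times an old run with parameters $\beta_k/R$ and $\delta_k/R$, and $\Theta_0$ does not depend on the sequence $(\delta_k)$. So any prescribed admissible steps, including $\beta_k=7/(2(k+1))$ and $\delta_k=3$ from [10], show the above behaviour in a sufficiently scaled market.

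**Remark 2** In Theorem 1(i), $-W-F$ is normal to $\mathcal C$ along N. The trajectories of W are therefore exact trajectories of the projected dynamical system [2] defined by F on $K\cap\mathcal C$.

### 3.2 Two Families of Markets

In the experiments of [10], the slopes lie in (0, 1] and the cost coefficients lie in [1, 3].

**Corollary 1** *Let the $b_i$ be independent and uniform on (0, 1], and let $c_i\in[1,3]$. Almost surely, $\liminf\kappa/n>0.009$. For every n one can choose $q\in[1,3]^n$ so that (A2) holds with α = 3 and $K=[0,1]^n$.*

*Proof* Since $d_i\le4$, we have $\nu\ge\frac12(\sqrt n\|b\|-\sum b_i)-4$, and Lemma 1 gives $\sigma_j\le4$ for $j<n$. The law of large numbers yields

$$\liminf\kappa/n\ge\tfrac18\big(\tfrac1{\sqrt3}-\tfrac12\big)>0.009 .$$

For the second statement, take a small $x^*>0$ and put $q=3\cdot\mathbf 1-Mx^*$. ∎

Theorem 1(i) thus applies to these markets in a dimension proportional to the number of firms. The statement is asymptotic, we have not computed $C_0$, and our fee is not quadratic. We make no claim about the particular instances in Table 1 of [10].

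The second family shows that no margin above the threshold τ = 1 restricts the dynamics.

**Corollary 2** *For every integer j ≥ 1 and every $\eta\in(0,1)$, there is a market satisfying (A1) and (A2) with $\tau\le1+\eta$, $\max b_i/\min b_i=(1+\eta)/(1-\eta)$ and $\kappa\ge j$.*

*Proof* For a large integer l, put $b_0=2(1+\eta)/(\eta^2l)$. Take 2l firms with $d_i=1$ and $b_i=b_0(1+\eta s_i)$, where half of the signs $s_i$ are 1 and half are −1. Add $j+1$ firms with $d_i=\eta/(2j)$, $b_i=b_0$ and $s_i=0$. For large l, all $c_i=d_i-b_i$ are positive. Choose q so that (A2) holds. Completing the square gives

$$-\langle b,y\rangle\langle\mathbf 1,y\rangle\le\tfrac14b_0\eta^2\langle s,y\rangle^2\le(1+\eta)\langle Dy,y\rangle,$$

so $\tau\le1+\eta$ by (1).

Now test S on the vector that equals $s_i-\eta/2$ on the 2l firms with $d_i=1$ and zero elsewhere. This gives

$$\sigma_1\le1-\frac{1+\eta}{1+\eta^2/4}\le-\frac\eta2 .$$

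By Lemma 1, $\sigma_j\le\eta/(2j)$. Hence κ ≥ j. ∎

**Conclusion.** On the linear electricity model with an interior equilibrium, the algorithm of [10] is guaranteed to converge for all fees exactly when τ < 1. Beyond this threshold, κ bounds the dimension of the flows that a fee can produce. All flows, multiplied by a circle rotation, occur up to a fixed fraction of that bound.
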